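# A Capacity Formula for Rating Matrices with Unknown Row and Column Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows and columns of a binary $m\times n$ rating matrix are permuted at random, and its entries are then erased and flipped independently. Earlier work analyzed one code for this channel, the block constant matrices. We ask for the capacity of the channel itself. Suppose the flip probability is fixed in $(0,1/2)$, $m\ge n$, $m/n$ has a finite limit, and $d\ge1$ entries per row are unerased on average. We determine the logarithm of the largest code size up to $o(n\ln n)$, with a strong converse. Let $C$ be the capacity of one unerased entry. If $m=n$ and $dC\sim\gamma\ln n$, the fraction of the capacity that survives the permutations is $(1-1/(2\gamma))^2$ for $\gamma>1/2$, and zero for $0<\gamma\le 1/2$. For $\gamma>1/2$, every smaller rate is achieved, with polynomial time decoding, by block constant matrices with $n^{1/2+o(1)}$ row and column clusters of unequal sizes. If $d/\ln n\to\infty$, the permutations cost $n\ln n+m\ln\min(d^2,n)+o(n\ln n)$ nats.

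## I. Introduction

A recommendation system sees a few noisy entries of a rating matrix whose rows and columns come in no meaningful order. Aditya, Dabeer and Dey [1], [2] modeled this by sending a matrix $\mathbf M$ through the following channel.

1. Unknown permutations are applied to the rows and to the columns.
2. Each entry is erased with probability $\epsilon$.
3. Each remaining entry is flipped with probability $p$.

They took the block constant matrices as their code and found the cluster size needed for reliable decoding. The same code was studied with sparser observations in [3], [4].

Capacities are known for several related channels. Makur [5] and Tang and Polyanskiy [6] treat a permuted sequence of symbols. Shomorony and Heckel [7] treat a permuted list of strings, that is, a matrix of which only the rows are permuted. They showed, for a range of parameters, that writing a distinct index in each row is optimal, and Liu and Raviv [8] recently settled the remaining range. Truong and Szpankowski [9] showed that an unlabeled graph with noisy, unerased edges has the capacity of the binary symmetric channel (BSC). In their setting the missing labels do not affect the leading term.

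In this paper we ask how many matrices can be told apart through the channel of [1], and whether block constant matrices are a good code for it. We have not found this question in the literature. With sparse observations the two permutations interact: the index of a row must be read from columns that are themselves unidentified.

We fix $0<p<1/2$ and take $m\ge n$ with $m/n$ tending to a finite limit. Let $d=n(1-\epsilon)$ and let $C$ be the capacity of the BSC. Without the permutations, the channel would carry $mdC$ nats. Our results are as follows.

- For $d$ of order $\ln n$, we construct block constant codes with polynomial time decoding (Theorem 1). For $m=n$ and $dC\sim\gamma\ln n$ with $\gamma>1/2$, they approach
$$\Big(\gamma-1+\frac1{4\gamma}\Big)\,n\ln n\ \text{ nats}.$$
A scheme that also recovers the permutations carries at most $((\gamma-2)_++o(1))\,n\ln n$ nats.
- In this regime, no code of any kind does better to leading order (Theorem 2). This is the main technical result.
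- For $d/\ln n\to\infty$, the permutations cost $n\ln n+m\ln\min(d^2,n)+o(n\ln n)$ nats. Random block constant matrices with blocks of $\lceil n/d^2\rceil$ entries attain this value (Theorem 3).

Theorem 4 combines these into one formula for all $1\le d\le n$.

Section II fixes the model. Section III contains the results and their proofs, and Section IV concludes.

## II. Model and Notation

The input is $\mathbf M\in\{0,1\}^{m\times n}$. The channel draws independent uniform permutations $\sigma$ of $[m]$ and $\tau$ of $[n]$, and forms $X_{ij}=M_{\sigma(i)\tau(j)}$. The output $\mathbf Y$ is obtained from $\mathbf X$ by independent erasures and flips. The set $G$ of unerased positions is independent of $(\mathbf M,\sigma,\tau)$. We regard $G$ as a bipartite graph on rows and columns, and given $G$ we regard $\mathbf Y$ as an element of $\{0,1\}^G$.

A code is a list of $N$ matrices together with a decoder that guesses from $\mathbf Y$ which one was sent. The decoder need not find $\sigma$ or $\tau$. For fixed $\alpha\in(0,1)$, let $N^*_\alpha$ be the largest $N$ for which the average error probability can be made at most $\alpha$.

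Throughout, $p\in(0,1/2)$ is fixed, $m\ge n\to\infty$, $m/n\to\beta<\infty$, and $\epsilon$ may depend on $n$. With $h$ the binary entropy in nats, put
$$q=1-\epsilon,\qquad d=nq,\qquad C=\ln2-h(p),\qquad \lambda=\ln\frac{1-p}{p},$$
and
$$F=\max_{0\le s\le n}\big\{qC\,s(m+n-s)-s\ln n\big\}.\tag{1}$$
We write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$. The abbreviation w.h.p. means with probability $1-o(1)$, uniformly in the message sent.

## III. Main Results

Sections III-A and III-B give a code and a matching converse when $d$ is of order $\ln n$. Section III-C treats larger $d$. Section III-D puts the three results together.

### A. Block Constant Codes When Observations Are Sparse

The code rests on two observations. First, it is enough for the observed entries to fall in mostly distinct blocks, which takes only $n^{1+o(1)}$ blocks. Hence a row index and a column index together need about $\ln n$ nats rather than $2\ln n$. Second, the columns that carry the row indices need only very short indices of their own, and likewise with rows and columns exchanged. The use of indices with an outer code follows [7].

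**Theorem 1.** *Suppose $dC/\ln n\to\gamma\in(0,\infty)$. Let $\theta\in(0,1)$ satisfy $\theta<\gamma$ and $1-\theta<\beta\gamma$, and let*
$$\varphi<\frac{(\gamma-\theta)(\beta\gamma-1+\theta)}{\gamma}.$$
*There are codes with $\ln N\ge\varphi\, n\ln n$ and vanishing error probability whose codewords are block constant, with $n^{\theta+o(1)}$ row clusters and $n^{1-\theta+o(1)}$ column clusters. Encoding and decoding take polynomial time, given a fixed table of $O(n\ln n)$ bits.*

*Proof.* Fix constants $\kappa>0$, $\pi_r\in((1-\theta)/(\beta\gamma),1)$ and $\pi_c\in(\theta/\gamma,1)$. Put
$$\ell=\lceil3\log_2\ln n\rceil,\quad L=2^\ell,\quad w=(\ln n)^{-1/4},\quad m_0=\lceil n^{1-\theta}\rceil,\quad n_0=\lceil\kappa/(qm_0)\rceil .$$
Then $n_0=n^{\theta+o(1)}$ and $qm_0n_0\to\kappa$.

*The codewords.* Set aside $\ell$ *ruler* groups of $\lfloor wm\rfloor$ rows each and $\ell$ *anchor* groups of $\lfloor w^2m\rfloor$ rows each. Divide the other rows, called *regular*, into $L$ equal *bands* named by the words of $\{0,1\}^\ell$. The size of a band is a multiple of $m_0$, and the fewer than $Lm_0$ leftover rows join the first ruler group. A fraction $\pi_r+o(1)$ of the bands are *pilot* bands. The others are cut into *data* clusters of $m_0$ rows. Divide the columns in the same way, using $n$, $n_0$ and $\pi_c$.

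The entries are as follows. Each rule also applies with rows and columns exchanged.

- Anchor group $k$ meets ruler group $l$ in the value $1(l\le k)$.
- Anchor group $k$ meets band $v$ in the value $v_k$.
- All other entries involving a ruler or an anchor are $0$.
- A pilot band meets a pilot band or a data cluster in a bit from the table.
- A data cluster meets a data cluster in one bit of an outer codeword, added modulo 2 to a bit from the table.

Each of these blocks has its own table bit. We draw the table bits independently and uniformly, bound the average error, and then fix a table that does no worse. The outer code has length
$$N_0=\big((1-\pi_r)(1-\pi_c)+o(1)\big)\,qmn/\kappa=\Theta(n\ln n).$$

*Labeling.* We describe three steps for rows, each of which is also carried out for columns. We first analyze each step as if the earlier steps had made no errors, and call the resulting decisions *ideal*.

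Step 1 finds the anchor groups and the regular rows. Let $f=1-o(1)$ be the fraction of regular columns. The fraction of ones is $o(w)$ in a ruler row, and it is $f/2+kw+o(w)$ in a row of anchor group $k$. In a regular row it is $f/2+O(\ell w^2)=f/2+o(w)$, except with probability $2e^{-2w^4L}$. This is Hoeffding's inequality, since the regular part of the row consists of independent fair bits on blocks of width at most $n/L$.

The decoder estimates the fraction of ones from the unerased entries, corrects for the flips, and picks the nearest of these nominal values. It has $\Theta(\ln n)$ samples, so the error probability is $\exp(-\Omega(w^2\ln n))=\exp(-\Omega(\sqrt{\ln n}))$.

Step 2 finds the band of a regular row by a majority vote in each anchor group of columns. Each vote has $\Theta(\sqrt{\ln n})$ expected samples. The error probability is again $\exp(-\Omega(\sqrt{\ln n}))$.

Step 3 assigns a data row to the data cluster that agrees with it best on the pilot columns. W.h.p. the row has $(\pi_c+o(1))d$ unerased entries there. These lie in distinct bands, except with probability $O(d^2/L)=o(1)$. The step is then maximum likelihood decoding of a random code with $n^{\theta+o(1)}$ words over a BSC. Since $\pi_c\gamma>\theta$, the rate is below capacity and the error probability is $o(1)$. For columns the corresponding condition is $\pi_r\beta\gamma>1-\theta$.

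A row or column gets the correct label unless its own ideal Step 3 fails, or an ideal Step 1 or 2 fails within distance two of it in $G$. W.h.p. all degrees in $G$ are $O(\ln n)$. By Markov's inequality, w.h.p. only $o(n)$ rows and columns are mislabeled, and they contain $o(N_0)$ unerased entries.

*Outer decoding.* If exactly one unerased entry is assigned to a data block, the decoder adds the table bit to it and records the result. Otherwise it records an erasure. With correct labels, this gives $N_0$ independent uses of a BSC whose output survives with probability $\kappa e^{-\kappa}+o(1)$. The actual word can therefore be coupled to the output of the fixed channel with survival probability $\kappa e^{-\kappa}$, so that w.h.p. they differ in $o(N_0)$ places.

For any discrete memoryless channel and any rate below its capacity, Forney [10] gives codes with polynomial time encoding and decoding and exponentially small error probability. Use such a code for the fixed channel, whose capacity is $\kappa e^{-\kappa}C$. All transition probabilities of this channel are positive. Hence enlarging an error set by Hamming distance $o(N_0)$ multiplies its probability by at most $e^{o(N_0)}$, and the overall error probability vanishes.

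We obtain every $\varphi<(1-\pi_r)(1-\pi_c)e^{-\kappa}\beta\gamma$. To finish, let $\kappa$, $\pi_r$ and $\pi_c$ decrease to their lower limits. ∎

### B. A Converse When Observations Are Sparse

**Theorem 2.** *If $d=O(\ln n)$, then $\ln N^*_\alpha\le F+O\big(n(\ln n)^{3/4}\big)$ for every fixed $\alpha\in(0,1)$.*

The proof tries to replace an arbitrary input by a matrix with at most $n$ entries that explains the output about as well. When the number of rows cannot be reduced, many output rows have few plausible origins. We delete those rows and gain a factor in the likelihood bound. The same is done for columns.

By Bernstein's inequality and a union bound, w.h.p. all degrees of $G$ are at most some $\Delta=O(\ln n)$, and
$$|G\cap(I\times J)|=q|I||J|+O(n\sqrt{\ln n})\quad\text{for all }I\subseteq[m],\ J\subseteq[n].\tag{2}$$
Fix such a $G$. For a real matrix $\xi$ with rows $\xi_i$ and column set $J$, put
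$$\|\xi\|=\max_{x\in[-1,1]^J}\sum_i|\langle\xi_i,x\rangle| .$$
This norm is invariant under transposition and does not increase when rows or columns are deleted. It is at least $|\sum_{i,j}\xi_{ij}|$. We control it by a standard symmetrization argument, of the kind used for cut norms in [11].

**Lemma 1.** *For finitely many independent bounded random vectors $v_l\in\mathbb R^J$,*
$$E\max_{x\in[-1,1]^J}\sum_l\big(|\langle v_l,x\rangle|-E|\langle v_l,x\rangle|\big)\le2\sum_{j\in J}\Big(\sum_lEv_{lj}^2\Big)^{1/2}.$$

*Proof.* Let $\zeta_l$ be independent random signs. By symmetrization, the left side is at most $2E\max_x\sum_l\zeta_l|\langle v_l,x\rangle|$. The contraction principle [12, Ch. 11] gives $E\sup_t\sum_l\zeta_l|t_l|\le E\sup_t\sum_l\zeta_lt_l$ over any bounded set of vectors $t$. This leaves $2E\sum_j|\sum_l\zeta_lv_{lj}|$, and Cauchy–Schwarz gives the claim. ∎

In particular, if $\xi$ is supported on $G$, has entries in $[-1,1]$ and has independent rows, then
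$$E\|\xi\|\le\max_x\sum_iE|\langle\xi_i,x\rangle|+2m\sqrt\Delta.\tag{3}$$

Fix $y\in\{0,1\}^G$, sets $I\subseteq[m]$ and $J\subseteq[n]$, and a binary $R\times T$ matrix $B$. A *labeling* is a pair of arbitrary maps $\sigma:I\to[R]$ and $\tau:J\to[T]$. Its *residual* is
$$\xi_{ij}=1\big(y_{ij}\ne B_{\sigma(i)\tau(j)}\big)-p\quad\text{for }(i,j)\in G\cap(I\times J),$$
and zero elsewhere. Let $Z_y(I,J,B)$ be the average of $e^{-\lambda\|\xi\|}$ over all labelings. Put
$$k=\lceil n/\sqrt{\ln n}\,\rceil,\qquad K=\lceil\exp((\ln n)^{3/4})\rceil .$$

**Lemma 2.** *If $|I|\ge k$, then at least one of the following holds.*

1. *(Deletion.) There is $I'\subset I$ with $|I'|=|I|-k$ and*
$$Z_y(I,J,B)\le m2^m(K^2/R)^k\,Z_y(I',J,B).$$
2. *(Reduction.) We have $R>1$, and there is a binary $\lceil R/K\rceil\times T$ matrix $B'$ with*
$$Z_y(I,J,B)\le e^{O(n\sqrt{\ln n})}\,Z_y(I,J,B').$$

*The implied constant does not depend on $y,I,J,B$. The same statement holds for columns.*

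*Proof.* Let $\mu$ be the law on labelings proportional to $e^{-\lambda\|\xi\|}$, and let $\mu_i(\cdot|\tau)$ be the law of $\sigma(i)$ given $\tau$. Given $\tau$, call $u\in[R]$ *heavy* for row $i$ if $\mu_i(u|\tau)>K^{-2}$. Each row has at most $K^2$ heavy labels. Let $H$ be the set of rows $i$ for which $\sigma(i)$ is heavy.

Suppose first that $\mu(|H|\ge k)\ge1/m$. Then some set $U$ of $k$ rows has $\mu(U\subseteq H)\ge1/(m2^m)$. The product $\mu(U\subseteq H)Z_y(I,J,B)$ is the average of $1(U\subseteq H)e^{-\lambda\|\xi\|}$. Deleting the rows in $U$ from $\xi$ does not decrease this average. For each $\tau$, at most a fraction $(K^2/R)^k$ of the labelings of $U$ satisfy $U\subseteq H$. This gives Part 1 with $I'=I\setminus U$.

Otherwise $E_\mu|H|\le k$. Also $R>1$, since $R=1$ would force $H=I$. For a law $\nu$ on a finite set, write $D(\nu)$ for its relative entropy with respect to the uniform law. The Gibbs variational principle says that
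$$-\ln Z_y(I,J,B)=\min_\nu\big\{D(\nu)+\lambda E_\nu\|\xi\|\big\},\tag{4}$$
and the minimum is attained at $\mu$.

Let $R'=\lceil R/K\rceil$. Draw $u_1,\dots,u_{R'}$ independently and uniformly from $[R]$, and let row $l$ of $B'$ be row $u_l$ of $B$. This subsampling is in the spirit of soft covering [13]. Write $E'$ for expectation over the draw. For fixed $\tau$ and $i$, put
$$w_l=\frac R{R'}\,\mu_i(u_l|\tau)\,1(u_l\text{ is not heavy}),\qquad W=\sum_lw_l .$$
We have $w_l\le1/K$ and $E'W=1-\mu(i\in H|\tau)$. Hence $\sum_lE'w_l^2\le1/K$, and
$$E'(1-W)_+\le\mu(i\in H|\tau)+K^{-1/2}.\tag{5}$$
Define a probability vector on $[R']$ by
$$\nu_i(l|\tau)=\frac{w_l}{\max(1,W)}+\frac{(1-W)_+}{R'} .$$
Let $\nu$ draw $\tau$ from its law under $\mu$, and then draw the row labels independently from the laws $\nu_i(\cdot|\tau)$. We bound the two terms of (4) for $\nu$ and $B'$.

The vector $\nu_i(\cdot|\tau)$ is a mixture of $(w_l/W)_l$, with weight $\min(1,W)$, and the uniform law. Convexity and the inequality $x\ln(1/x)\le1/e$ give
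$$D(\nu_i(\cdot|\tau))\le\sum_lw_l\ln_+(R'w_l)+1/e .$$
Taking expectations and using the same inequality again,
$$E'D(\nu_i(\cdot|\tau))\le\sum_u\mu_i(u|\tau)\ln_+\big(R\mu_i(u|\tau)\big)+1/e\le D(\mu_i(\cdot|\tau))+2/e .$$
By subadditivity of entropy, $\sum_iD(\mu_i(\cdot|\tau))\le D(\mu(\cdot|\tau))$. The chain rule therefore gives
$$E'D(\nu)\le D(\mu)+m.\tag{6}$$

Next let $\xi_i(u)$ be the residual of row $i$ when its label is $u$. It has at most $\Delta$ nonzero entries. Apply Lemma 1 to the vectors $w_l\,\xi_i(u_l)$. We get a random variable $\Gamma_i$ with $E'\Gamma_i\le2\Delta/\sqrt K$ such that, for all $x\in[-1,1]^J$,
$$\sum_l\nu_i(l|\tau)|\langle\xi_i(u_l),x\rangle|\le\sum_u\mu_i(u|\tau)|\langle\xi_i(u),x\rangle|+\Gamma_i+\Delta(1-W)_+ .$$
The first terms on the right sum over $i$ to at most $E_\mu[\|\xi\|\mid\tau]$. Given $\tau$ and $B'$, the rows are independent under $\nu$, so (3) applies. Together with (5), it yields
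$$E'E_\nu\|\xi\|\le E_\mu\|\xi\|+\frac{3m\Delta}{\sqrt K}+k\Delta+2m\sqrt\Delta=E_\mu\|\xi\|+O(n\sqrt{\ln n}).\tag{7}$$
By (4), (6) and (7), some choice of $B'$ satisfies Part 2. ∎

*Proof of Theorem 2.* Put $\eta=n(\ln n)^{3/4}$. Fix $y$ and $\mathbf M$, and start from $(I,J,B)=([m],[n],\mathbf M)$. Repeat the following while $RT>n$ and $\min(|I|,|J|)\ge k$. If equally many rows and columns have been deleted, apply Lemma 2 to the rows. Otherwise apply it to the columns.

There are $O(\sqrt{\ln n})$ deletions and at most $2\lceil\ln m/\ln K\rceil=O((\ln n)^{1/4})$ reductions. Deletions alternate between rows and columns. Between a row deletion and the next column deletion, $R$ does not change, and $RT>n$ at the column deletion. Such a pair therefore contributes a factor of at most $(m2^m)^2(K^4/n)^k$. A final unpaired row deletion contributes at most $m2^mK^{2k}$. If $s$ columns are deleted in all, the final triple satisfies
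$$Z_y([m],[n],\mathbf M)\le e^{O(\eta)}\,n^{-s}\,Z_y(I,J,B),\qquad |J|=n-s,\quad |I|\ge m-s-k.\tag{8}$$

If the process stops with $\min(|I|,|J|)<k$, every residual has norm at most $k\Delta$. We may then replace $B$ by the $1\times1$ zero matrix, at the cost of a factor $e^{\lambda k\Delta}$. So we may assume $RT\le n$ in (8). Only $e^{O(n)}$ triples $(I,J,B)$ have this property.

Fix one such triple and a labeling, and let $g=|G\cap(I\times J)|$. The BSC turns the labeled matrix into the restriction of $y$ to $G\cap(I\times J)$ with probability
$$\exp\Big(-gh(p)-\lambda\sum_{i,j}\xi_{ij}\Big)\ge e^{-gh(p)-\lambda\|\xi\|}.\tag{9}$$
These probabilities sum to one over the restrictions. Hence
$$\sum_yZ_y(I,J,B)\le2^{|G|-g}e^{gh(p)}=e^{|G|h(p)+(|G|-g)C}.$$
For the triples in (8), equation (2) gives $|G|-g\le qs(m+n-s)+O(\eta)$. Summing over these triples, we obtain
$$\sum_y\max_{\mathbf M}Z_y([m],[n],\mathbf M)\le e^{|G|h(p)+F+O(\eta)}.\tag{10}$$

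Finally, let $\xi^0$ be the residual of the true permutations, which is the centered channel noise. By (3), $E\|\xi^0\|\le3m\sqrt\Delta$, so $\|\xi^0\|\le\eta$ w.h.p. Pairs of permutations make up at least a fraction $e^{-m-n}$ of all labelings. The exact expression on the left of (9) thus gives
$$\Pr\big(\mathbf Y=y,\ \|\xi^0\|\le\eta\mid\mathbf M,G\big)\le e^{-|G|h(p)+2\lambda\eta+m+n}\,Z_y([m],[n],\mathbf M).$$
By (10), any code of size $N$ is decoded correctly with probability at most $o(1)+e^{F+O(\eta)}/N$. The theorem follows. ∎

### C. The Cost of the Permutations When Observations Are Denser

For $d/\ln n\to\infty$ the leading term is $qmnC$, and we determine the loss. A new effect appears here. Two observations in the same block are partly redundant, and this limits the useful block size to about
$$A=\max(1,\,n/d^2).$$

**Theorem 3.** *If $d/\ln n\to\infty$, then for every fixed $\alpha\in(0,1)$ we have $\ln N^*_\alpha=F_1+o(n\ln n)$, where*
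$$F_1=qmnC-(m+n)\ln n+m\ln A .$$
*This value is achieved by random block constant codewords with blocks of size $\lceil A\rceil\times1$.*

*Proof.* Let $\omega=P(\mathbf Y|\mathbf M,G,\sigma,\tau)$ be the probability of the realized flips. By Chebyshev's inequality, w.h.p.
$$\ln(2^{|G|}\omega)=qmnC+o(n\ln n).\tag{11}$$
We also use the following consequence of Markov's inequality. If $U$ has law $P$, and $P'$ is any other law, then
$$\Pr\big(P'(U)>e^nP(U)\big)\le e^{-n}.\tag{12}$$

*Achievability.* Cut the rows into $r\le2m/A$ clusters of size $\lceil A\rceil$, the last possibly smaller. Let each column be its own cluster, and fill the blocks with independent fair bits. The matrix $\mathbf X$ depends on $\sigma$ only through the assignment of rows to clusters, which is uniform on at most $r^m$ values. Hence $P(\mathbf Y|\mathbf M,G)\ge\omega/(r^mn!)$.

Let $V$ be the number of unerased entries that share a block with another unerased entry. Then $EV\le q^2mn(\lceil A\rceil-1)\le m$. Given $(G,\sigma,\tau)$, the other unerased entries are independent fair bits. By (12), w.h.p.
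$$P(\mathbf Y|G)\le e^nP(\mathbf Y|G,\sigma,\tau)\le e^n2^{V-|G|}.$$
By (11), the information density $\imath=\ln[P(\mathbf Y|\mathbf M,G)/P(\mathbf Y|G)]$ is therefore at least $F_1-o(n\ln n)$ w.h.p. Shannon's bound [14] states that a random code of size $N$ has error probability at most $\Pr(\imath\le\ln N+t)+e^{-t}$ for every $t>0$. Taking $t=n$ proves the lower bound.

*Converse.* Fix $\delta\in(0,1)$. We construct a law $Q(\cdot|G)$ such that, for every input $\mathbf M$, w.h.p.
$$\ln\frac{P(\mathbf Y|\mathbf M,G)}{Q(\mathbf Y|G)}\le F_1+4\delta m\ln n.\tag{13}$$
This suffices, since a code of size $N$ then succeeds with probability at most $o(1)+e^{F_1+4\delta m\ln n}/N$. As in [7], we use a dichotomy: either the permutations can nearly be inferred, or the output is compressible.

A *design* consists of disjoint groups of output rows, disjoint groups of output columns, and an integer $2\le z\le mn$. There are $e^{O(n\ln n)}$ designs. Given a design, cut each product of a row group and a column group into *cells* of $z$ entries, in lexicographic order, and discard the remainder. If a cell has at least two unerased entries, the first two form a *pair*.

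The law of the design makes all unerased entries independent and fair, except that the two bits of each pair differ with probability $p_2=2p(1-p)$. Let $Q$ give weight $1/2$ to the uniform law and share the other $1/2$ equally among the laws of the designs.

Put $\rho=(\ln n/d)^{1/3}$, so that $\rho\to0$ and $\rho^2d/\ln n\to\infty$. Let $a_u\ge1$ be the number of rows of $\mathbf M$ within Hamming distance $\rho n$ of row $u$. Let $b_v\ge1$ be the number of columns within distance $\rho m$ of column $v$. Let $a$ and $b$ be the $\lceil\delta n\rceil$-th largest of the $a_u$ and of the $b_v$, respectively.

*Case 1: $ab\le n^\delta A$.* In this case
$$\sum_u\ln a_u+\sum_v\ln b_v\le m\ln(ab)+2\delta n\ln m\le m\ln A+3\delta m\ln m.\tag{14}$$
Consider the following guess of $(\sigma,\tau)$ from $(\mathbf Y,\mathbf M)$. Mark each output row and column independently with probability $\rho$, and guess the origins of the marked ones uniformly. For each unmarked row, find the row $\hat u$ of $\mathbf M$ that fits it best on the marked columns. Guess its origin uniformly among the rows within distance $\rho n/2$ of $\hat u$. Treat the unmarked columns in the same way.

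Suppose the true origins of the marked columns are used. By the Bhattacharyya bound, a row of $\mathbf M$ at distance more than $\rho n/2$ from the true row fits at least as well with probability at most
$$\Big(1-\rho q\big(1-2\sqrt{p(1-p)}\big)\Big)^{\rho n/2}=e^{-\Omega(\rho^2d)}.$$
By a union bound, w.h.p. every $\hat u$ is within distance $\rho n/2$ of the true row $u$. The ball around $\hat u$ then contains $u$ and has at most $a_u$ members. The same holds for columns.

W.h.p. only $o(n)$ rows and columns are marked. Thus, given $\mathbf Y$ and the marks, the guess is correct with a probability $\psi$ that satisfies, w.h.p.,
$$\ln(1/\psi)\le\sum_u\ln a_u+\sum_v\ln b_v+o(n\ln n).$$
The posterior probability of the true $(\sigma,\tau)$ is $\omega/(m!\,n!\,P(\mathbf Y|\mathbf M,G))$. By (12) it is at least $e^{-n}\psi$ w.h.p., so
$$P(\mathbf Y|\mathbf M,G)\le\frac{e^n\omega}{m!\,n!\,\psi}.$$
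Now (13) follows from (11), (14) and $Q\ge2^{-|G|-1}$.

*Case 2: $ab>n^\delta A$.* Among the rows with $a_u\ge a$, choose a maximal set of centers at pairwise distance more than $2\rho n$. Assign each row within distance $2\rho n$ of some center to its nearest center. At least $\delta n$ rows are assigned, and each center receives at least $a$ rows. These sets are our row groups, and each has diameter at most $4\rho n$. Form column groups of size at least $b$ in the same way.

Averaging $\mathbf M$ within the row groups changes it by at most $4\rho mn$ in entrywise $\ell_1$ norm, and so does averaging within the column groups. Both operations are $\ell_1$ contractions. Doing both and rounding shows that $\mathbf M$ is constant on each product of groups, apart from at most $16\rho mn$ exceptional entries in all.

Carry the groups to the output by $\sigma$ and $\tau$, and take $z=\min(ab,\lceil2/q\rceil)$. For large $n$ this is a design, and it is independent of the erasures and flips. It has at least $\delta^2n^2/(2z)$ cells. Since $z\ge2$ and $qz\le3$, each cell independently contains a pair with probability at least
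$$\big(1-(1-q)^{\lfloor z/2\rfloor}\big)^2\ge(qz/6)^2 .$$
The expected number of pairs is therefore at least $\delta^2d^2z/72$. Moreover
$$d^2z\ge\min(n^{1+\delta},\,2nd),$$
which is of larger order than $n\ln n$.

The expected number of pairs containing an exceptional entry is at most $16\rho mn\,q^2z=o(d^2z)$. So w.h.p. there are $\Omega(d^2z)$ pairs, and a fraction $p_2+o(1)$ of them have unequal bits in $\mathbf Y$. Since $h(p_2)<\ln2$, it follows that
$$\ln\big(2^{|G|}Q(\mathbf Y|G)\big)\ge\Omega(d^2z)-O(n\ln n).$$
By (12), $P(\mathbf Y|\mathbf M,G)\le e^n\omega$ w.h.p. By (11), the left side of (13) is at most $qmnC-\Omega(d^2z)$, which is less than $F_1$ for large $n$. ∎

### D. The Capacity Formula

**Theorem 4.** *Fix $p\in(0,1/2)$ and $\alpha\in(0,1)$. Let $m\ge n$, $m/n\to\beta<\infty$, and $1\le d\le n$. Then*
$$\ln N^*_\alpha=\max_{0\le s\le n}\big\{qC\,s(m+n-s)-s\ln n\big\}-m\ln\min(d^2,n)+o(n\ln n).$$
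*In particular, if $dC/\ln n\to\gamma<\infty$, then*
$$\frac{\ln N^*_\alpha}{n\ln n}\to\begin{cases}0,&\gamma(\beta+1)\le1,\\[4pt] \dfrac{(\gamma(\beta+1)-1)^2}{4\gamma},&\gamma(\beta-1)\le1<\gamma(\beta+1),\\[8pt] \beta\gamma-1,&\gamma(\beta-1)>1.\end{cases}\tag{15}$$

*Proof.* By passing to subsequences, we may assume that $dC/\ln n\to\gamma\in[0,\infty]$.

Suppose $\gamma<\infty$. Then $m\ln\min(d^2,n)=o(n\ln n)$, and
$$\frac{F}{n\ln n}\to\max_{0\le x\le1}x\big(\gamma(\beta+1-x)-1\big),$$
which equals the right side of (15). Theorem 2 gives the upper bound. The lower bound is trivial in the first case of (15). In the other two cases, apply Theorem 1 with $\theta$ tending to $\frac12(1-\gamma(\beta-1))_+$.

Suppose $\gamma=\infty$. With $s=n-u$, the expression maximized in (1) is
$$qmnC-n\ln n+u\ln n-qCu(m-n+u).$$
The last two terms vanish at $u=0$, and together they never exceed $(\ln n)^2/(4qC)=o(n\ln n)$. Hence $F-m\ln\min(d^2,n)=F_1+o(n\ln n)$, and Theorem 3 applies. ∎

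**Remark:** In the logarithmic regime, the rate is positive exactly when one row and one column together have Shannon capacity exceeding $\ln n$ by a constant factor. For $m=n$, one quarter of the unpermuted capacity survives at $\gamma=1$, and $9/16$ of it survives at $\gamma=2$.

**Remark:** Let $m=n$ and $dC\sim\gamma\ln n$. Suppose all codewords have $r$ equal row clusters and $t$ equal column clusters, as in [1]. Suppose also that the decoder must name the cluster of every row and column, with vanishing error probability. Fano's inequality then gives
$$\ln N+n\ln(rt)\le(\gamma+o(1))\,n\ln n .$$
Since $N\le2^{rt}$, such a scheme carries at most $((\gamma-1)_++o(1))\,n\ln n$ nats. For $r=t=n$, it carries at most $((\gamma-2)_++o(1))\,n\ln n$ nats. Both values are strictly below (15) for every $\gamma>1/2$.

## IV. Conclusion

We determined, up to $o(n\ln n)$, how much information a binary matrix can carry through random row and column permutations, erasures and errors. The result holds for proportional dimensions, a fixed error probability in $(0,1/2)$, and at least one observation per row on average. Block constant matrices, introduced in [1] as a model of ratings, are optimal codes to this accuracy when their clusters are chosen suitably.

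Two questions remain open. When $\gamma(\beta+1)<1$, Theorem 2 gives $\ln N^*_\alpha=O(n(\ln n)^{3/4})$, and we do not know the true order. We also have no efficient decoder that attains the value in Theorem 3.
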